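\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cadlag}{c\`adl\`ag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Adapted \cadlag\ selections and Castaing representations with optimal variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optional projection turns a bounded \cadlag\ selection of a closed convex-valued optional mapping into an adapted one. This article drops convexity and determines exactly how much regularity adaptedness costs. Let $p>1$ and let $\psi(r)/r^p$ be nondecreasing. Every closed-valued optional mapping into $\R^d$ whose paths have \cadlag\ selections of finite $p$-variation has an adapted \cadlag\ selection of finite $\psi$-variation if and only if
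\[
\int_0^1\sqrt{\frac{\psi(r)}{r^p}}\,\frac{dr}{r}<\infty.
\]
Thus $r^p/\log^\gamma(1/r)$ is attainable precisely when $\gamma>2$. The same test governs Castaing representations, and it is necessary already for finite subsets of the line. We deduce an interchange rule for nonconvex integral functionals.
\end{abstract}

%---------------------------------------------------------
\section{Introduction}
%---------------------------------------------------------
By Michael's theory \cite{mic56}, an inner-semicontinuous mapping $\Gamma:[0,T]\rightrightarrows\R^d$ with nonempty closed convex values can be recovered from its continuous selections. Perkki\"o and Trevi\~no-Aguilar \cite{pt23} studied the corresponding representation
\[
\Gamma_t=\cl\{y(t)\mid y\text{ is a \cadlag\ selection of }\Gamma\},
\]
with stochastic optimization and singular control in view. In those applications $\Gamma$ is random, and a selection is useful only if it is adapted. Its variation matters too, since the variation decides what the selection can be integrated against and what it costs as a control. A selection constructed path by path looks into the future. For convex values, optional projection removes this defect; see \cite{kp17,pt18}. For the solution set of a nonlinear equation, or for an integer constraint, the projection leaves the set.

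This article answers the following question. Suppose that almost every path of a closed-valued optional mapping has a \cadlag\ selection of finite $p$-variation. How regular an adapted selection must exist? No convexity or semicontinuity is assumed, and the filtration is arbitrary. For $p>1$ the answer is the integral test in the abstract. In particular, the exponent $p$ cannot be kept, every larger exponent can, and the loss is governed by the square of a logarithm. For $p=1$ we prove that the test is sufficient and that finite variation cannot be kept, but we do not determine the exact threshold.

Selections of finite $p$-variation have been studied for deterministic mappings that are themselves regular in the Hausdorff metric \cite{cg98,mm20}. For instance, a compact-valued $\gamma$-H\"older mapping has selections of finite $p$-variation for $p>1/\gamma$; see \cite{bbc21}, and \cite{ben26} for a measurable version. Our hypothesis concerns one unknown selection and says nothing about the rest of the mapping.

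The closest earlier results come from online algorithms. Selecting from a sequence of subsets of an $n$-point metric space, with small total variation and without knowing the future, is a metrical task system \cite{bls92}. Bubeck, Cohen, Lee and Lee \cite{bcll21} showed that a randomized algorithm loses at most a factor $O(\log^2n)$. Bubeck, Coester and Rabani \cite{bcr23} constructed spaces where this is optimal. These results are the finite counterpart of the exponent $2$ above. Here time is continuous, infinitely many scales are present, and we obtain the exact summability condition across scales.

Our lower bound takes from \cite{bcr23} the idea of racing two copies of a recursive construction. We analyze the race through martingale scores, which allows arbitrary weights at different scales, and we place it on the real line by a map in the spirit of Assouad \cite{ass83}. Our upper bound writes the conditional distributions of a non-adapted process as a mixture of adapted processes. Mixtures of continuous functions with prescribed marginals go back to Blumenthal and Corson \cite{bc70}. The estimate that controls the variation is a chi-square relative of the conditional entropy used by Coester and Lee \cite{cl19}.

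The plan is the following. Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:nec} proves necessity. Section~\ref{sec:osc} bounds the oscillations of conditional probabilities, and Section~\ref{sec:suf} uses the bound to prove sufficiency. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:app} treats integral functionals.

%---------------------------------------------------------
\section{Notations and main theorem}\label{sec:main}
%---------------------------------------------------------
Fix $T\in(0,\infty)$, and let $\D$ be the Skorokhod space of \cadlag\ functions $y:[0,T]\to\R^d$. For a nondecreasing $\psi:\R_+\to\R_+$, put
\[
\Var_\psi(y):=\sup_{0\le t_0<\dots<t_k\le T}\ \sum_{i=1}^k\psi(|y(t_i)-y(t_{i-1})|).
\]
We write $\Var_p$ when $\psi(r)=r^p$.

A \emph{stochastic basis} is a complete probability space $(\Omega,\F,P)$ with a filtration $(\F_t)_{t\in[0,T]}$ satisfying the usual conditions. Its optional $\sigma$-algebra is $\Op$. A \emph{raw} process is measurable but not necessarily adapted. We use the general theory of processes as presented in \cite{dm}. In particular, the optional projection of a bounded raw \cadlag\ process is \cadlag\ \cite[VI.47]{dm}.

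A mapping $\Gamma:\Omega\times[0,T]\rightrightarrows\R^d$ is \emph{optional} if
\[
\Gamma^{-1}(O):=\{(\omega,t)\mid\Gamma_t(\omega)\cap O\ne\emptyset\}\in\Op
\]
for every open $O$. A process $X$ is a \emph{selection} if, almost surely, $X_t\in\Gamma_t$ for all $t$. We compare the two classes
\begin{align*}
\D_p(\Gamma(\omega))&:=\{y\in\D\mid y(t)\in\Gamma_t(\omega)\ \forall t,\ \Var_p(y)<\infty\},\\
\A_\psi(\Gamma)&:=\{X\text{ adapted \cadlag\ selection of }\Gamma\mid\Var_\psi(X)<\infty\text{ a.s.}\}.
\end{align*}
The obvious ways of passing from the first class to the second fail in very simple cases.

\begin{example}
Let $W$ be a Brownian motion, $\Gamma_t=\{-1,1\}$ for $t<T$ and $\Gamma_T=\{\operatorname{sign}W_T\}$. The constant path $\operatorname{sign}W_T$ is a raw selection. Its optional projection is not a selection. Rounding the projection to the nearest point of $\Gamma_t$ gives $\operatorname{sign}W_t$, which is not \cadlag.
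\end{example}

\begin{definition}
Let $p\ge1$. A \emph{$p$-gauge} is a function $\psi(r)=r^p\theta(r)$, with $\psi(0)=0$, where $\theta:(0,\infty)\to(0,\infty)$ is nondecreasing.
\end{definition}

\begin{assumption}\label{ass}
The $p$-gauge $\psi$ satisfies $\int_0^1\sqrt{\theta(r)}\,dr/r<\infty$.
\end{assumption}

\begin{remark}\label{rem:sum}
Since $\theta$ is monotone, Assumption~\ref{ass} is equivalent to $\sum_n\sqrt{\theta(M\rho^n)}<\infty$, for any choice of $M>0$ and $\rho\in(0,1)$. It holds for $\psi(r)=r^q$ with $q>p$ and fails for $\psi(r)=r^p$. If $\psi(r)=r^p/\log^\gamma(1/r)$ near zero, it holds exactly when $\gamma>2$.
\end{remark}

We can now state the main result. Necessity follows from Proposition~\ref{prop:nec}, and sufficiency from Theorem~\ref{thm:mix} and Proposition~\ref{prop:rep}.

\begin{theorem}\label{thm:main}
Let $p>1$, $d\ge1$, and let $\psi$ be a $p$-gauge. The following are equivalent.
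\begin{enumerate}
\item[(a)] Assumption~\ref{ass} holds.
\item[(b)] On every stochastic basis, every closed-valued optional $\Gamma$ with $\D_p(\Gamma(\omega))\ne\emptyset$ almost surely satisfies $\A_\psi(\Gamma)\neq\emptyset$.
\item[(c)] On every stochastic basis, every closed nonempty-valued optional $\Gamma$ with
\begin{equation}\label{eq:pathrep}
\Gamma_t(\omega)=\cl\{y(t)\mid y\in\D_p(\Gamma(\omega))\}\quad\forall t,\quad\text{almost surely},
\end{equation}
has a sequence $(X^\nu)\subset\A_\psi(\Gamma)$ such that
\begin{equation}\label{eq:rep}
\Gamma_t=\cl\{X^\nu_t\mid\nu\in\N\}\quad\forall t,\quad\text{almost surely}.
\end{equation}
\end{enumerate}
For $p=1$, (a) still implies (b) and (c).
\end{theorem}

%---------------------------------------------------------
\section{Necessity of the integral test}\label{sec:nec}
%---------------------------------------------------------
In this section $p>1$. We first construct a family of H\"older functions, and then a particle system that reveals one of them gradually.

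Fix an odd integer $b$ so large that $\Lambda:=(b-3)/3$ satisfies $\Lambda^{1/p}\ge5$ and $\Lambda^{1-1/p}\ge5$. The \emph{intervals of generation $n$} are the intervals $[kb^{-n},(k+1)b^{-n}]\subset[0,1]$. Such an interval $I$ has $b$ children of length $\ell_n:=b^{-n-1}$, and $I^\circ$ denotes the middle one.

On each interval of generation $n$, let $h_n$ be the tent with slopes $\pm1$ over the three middle children, and zero elsewhere. Then $h_n\le3\ell_n/2$ everywhere and $h_n\ge\ell_n$ on $I^\circ$. Moreover,
\begin{equation}\label{eq:lac}
m<n,\quad h_m(s)>0\quad\Longrightarrow\quad h_m(s)\ge\Lambda h_n(s).
\end{equation}
Indeed, if also $h_n(s)>0$, the interval of generation $n$ containing $s$ lies under a tent of $h_m$, and $s$ is at distance at least $(b-3)\ell_n/2$ from its endpoints.

Given integers $0\le j<N$ and a sign $\epsilon(I)=\pm1$ for every interval, put
\[
f_\epsilon(s):=\sum_{n=j}^{N-1}\ \sum_{I\text{ of generation }n}\epsilon(I)1_I(s)h_n(s)^{1/p},\qquad r_n:=\ell_n^{1/p}.
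\]

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(i)] $|f_\epsilon(s)-f_\epsilon(s')|\le5|s-s'|^{1/p}$.
\item[(ii)] If $I$ has generation $n\in[j,N)$, $s,s'\in I^\circ$ and $\epsilon(I)\ne\epsilon'(I)$, then $|f_\epsilon(s)-f_{\epsilon'}(s')|\ge r_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the inequality $|x^{1/p}-y^{1/p}|\le x^{1/p-1}|x-y|$ for $x>0$, $y\ge0$.

(i) Let $\delta=|s-s'|$. If $h_n(s)>\delta$, both points lie under the same tent, and generation $n$ contributes at most $\delta h_n(s)^{1/p-1}$. By \eqref{eq:lac}, these contributions sum to at most $\frac54\delta^{1/p}$. For the other generations, $h_n(s)\le\delta$ and $h_n(s')\le2\delta$. By \eqref{eq:lac} again, they contribute at most $\frac54(1+2)\delta^{1/p}$.

(ii) For $k\le n$, the points $s,s'$ are interior to the same interval $I_k$ of generation $k$, and $h_k(s)>0$ if and only if $h_k(s')>0$. Let $m\in[j,n]$ be the first generation with $h_m(s)>0$ and $\epsilon(I_m)\ne\epsilon'(I_m)$. By \eqref{eq:lac}, the generations $k\ge m$ together contribute, in absolute value, at least
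\[
\tfrac34\bigl(h_m(s)^{1/p}+h_m(s')^{1/p}\bigr)\ge\tfrac32r_n.
\]
A generation $k<m$ with $h_k(s)>0$ contributes at most $\ell_nh_k(s)^{1/p-1}$. By \eqref{eq:lac} and $h_n(s)\ge\ell_n$, these terms sum to at most $r_n/4$.
\end{proof}

Put $c_n:=\psi(r_n/2)$. Since $\theta$ is nondecreasing, $c_{n+1}\le c_n/b$. A \emph{particle} has a location $s\in[0,1]$, a real \emph{score}, and signs assigned to some of the intervals. We define the \emph{crossing} of an interval $I$ of generation $n\le N$ by downward induction on $n$. It is a random sequence of finite populations of particles. It starts with one particle at the left end of $I$ and stops with one at the right end. Each population has a \emph{mean}, which for a single particle is its score.

If $n=N$, the particle \emph{moves} across $I$ in equal steps of length $\zeta$, where $5\zeta^{1/p}\le r_N/2$. Its score does not change.

If $n<N$, the children of $I$ are crossed from left to right, independently, except that $I^\circ$ is crossed by a \emph{race}. On reaching $I^\circ$, the particle \emph{splits} into two copies, which in addition assign the signs $+1$ and $-1$ to $I$. Each copy starts its own independent crossing of $I^\circ$, and we call the resulting populations the two \emph{sides}. The mean of the whole population is the average of the means of the sides. The \emph{gap} is the distance between these two means. The following rules are applied repeatedly.
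\begin{itemize}
\item If the gap is less than $c_n$, we \emph{toss} a fair coin to pick a side. We add $2c_n$ to all scores on that side and subtract $2c_n$ from all scores on the other.
\item If the gap is at least $c_n$, the side with the lower mean performs the next step of its crossing. If it has no steps left, it is \emph{removed}. The race is then over, and the other side completes its crossing of $I^\circ$.
\end{itemize}
Adding a constant to the scores of one side does not affect the course of its own crossing. Every step is a move, a split, a toss or a removal. Scores change only through fair tosses, but the removals make the mean grow.

\begin{lemma}\label{lem:race}
A crossing of generation $n$ has a bounded number of steps. Its mean is nondecreasing, with increments at most $5c_n/2$, and every score is within $3c_n$ of the mean. The total increase $G_n$ of the mean satisfies
\[
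\|G_n\|_{L^2}\le10\,EG_n,\qquad \sqrt{b^nEG_n}\ge\frac1{640\sqrt b}\sum_{m=n}^{N-1}\sqrt{b^mc_m}.
\]
\end{lemma}
\begin{proof}
The case $n=N$ is trivial. Assume the claims for $n+1$, and write $c=c_n$ and $V_n=EG_n$.

A toss of the race leaves the mean unchanged and puts the gap in $(3c,5c)$. It is therefore followed by the second rule, which bounds the number of steps. A step of the lower side raises the mean of that side by at most $5c_{n+1}/2\le c$, so it reduces the gap by the same amount. Hence the gap is always less than $5c$. The removal raises the mean by half the gap. Every score is within $5c/2+3c_{n+1}\le3c$ of the mean. This proves the first assertions.

Let $G',G''$ be the increases produced by the sides' own crossings, and $\Sigma=G'+G''$. Let $W$ be the simple random walk formed by the coins of the race, and $\nu$ the number of these coins that are used. Relative to the starting score, the sides finish at $G'+2cW_\nu$ and $G''-2cW_\nu$, and the survivor finishes higher. The increase across $I^\circ$ is thus
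\[
\tfrac12(\Sigma+\Delta),\qquad \Delta:=|G'-G''+4cW_\nu|.
\]
Let $\rho$ be the increase still ahead of the survivor at the removal. Then $c+\rho\le\Delta\le5c+\rho$. The race begins with a toss, and the sides gain at most $5c$ between a toss and the next toss or the removal. So $\Sigma-\rho\le5c\nu$, and
\begin{equation}\label{eq:Delta}
c\le\Delta\le5c+\Sigma,\qquad\Sigma\le5c\nu+\Delta.
\end{equation}

Let $P'$ and $E'$ denote conditioning on the sides' own crossings. Under $P'$, $\nu$ is a bounded stopping time of $W$. We claim that
\begin{equation}\label{eq:sqrt}
E'\Delta\ge\sqrt{c\Sigma}/8.
\end{equation}
We may assume $\Sigma>0$. Let $k=\lceil\Sigma/(10c)\rceil$. On $\{\nu<k\}$, \eqref{eq:Delta} gives $\Delta\ge\Sigma/2$. If $P'(\nu<k)\ge1/2$, then $E'\Delta\ge\max(c,\Sigma/4)\ge\sqrt{c\Sigma}/2$. Otherwise, $Z:=W_{\nu\wedge k}$ satisfies $E'Z=0$, $E'Z^2\ge k/2$ and $E'Z^4\le3k^2$. H\"older's inequality gives $E'|Z|\ge(E'Z^2)^{3/2}/(E'Z^4)^{1/2}\ge\sqrt k/5$. By optional stopping, and because $Z$ is centered,
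\[
E'\Delta\ge E'|G'-G''+4cZ|\ge2cE'|Z|\ge\sqrt{c\Sigma}/8.
\]
This proves \eqref{eq:sqrt}.

We have $V_n=bV_{n+1}+E\Delta/2\ge bV_{n+1}+c/2$. By \eqref{eq:Delta}, $G_n$ is at most $5c/2$ plus a sum of $b+1$ independent copies of $G_{n+1}$. Hence
\[
\|G_n\|_{L^2}\le\tfrac52c+\bigl(b+1+10\sqrt{b+1}\bigr)V_{n+1}\le10V_n.
\]
H\"older's inequality and the induction hypothesis give $E\sqrt\Sigma\ge E\sqrt{G'}\ge\sqrt{V_{n+1}}/10$. Averaging \eqref{eq:sqrt} with the bound $\Delta\ge c$, we get
\[
V_n\ge bV_{n+1}+\frac c4+\frac{\sqrt{cV_{n+1}}}{320}\ge\Bigl(\sqrt{bV_{n+1}}+\frac{\sqrt c}{640\sqrt b}\Bigr)^2.
\]
Multiplying by $b^n$ and taking square roots completes the induction.
\end{proof}

\begin{proposition}\label{prop:nec}
Let $p>1$ and suppose that Assumption~\ref{ass} fails. Then there is an optional mapping $\Gamma$, whose values are nonempty finite subsets of $\R$, such that \eqref{eq:pathrep} holds and every adapted selection $X$ has $\Var_\psi(X)=\infty$ almost surely.
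\end{proposition}
\begin{proof}
By Remark~\ref{rem:sum}, $\sum_n\sqrt{b^nc_n}=\infty$. Let $I_1,I_2,\dots$ be adjacent intervals starting at $0$, with $I_j$ of generation $j$. We cross them one after another with independent coins. For $I_j$ we use a value $N=N_j>j$ so large that the expected increase is at least $1$. By Lemma~\ref{lem:race} and the Paley--Zygmund inequality, each increase is at least $1/2$ with probability at least $1/400$. The increases are independent, so the mean tends to $+\infty$ almost surely. So does the lowest score.

During the crossing of $I_j$, define $f_\epsilon$ with the generations $j,\dots,N_j-1$. A particle at $s$ \emph{owns} the points $f_\epsilon(s)$, where $\epsilon$ ranges over all extensions of its signs. At the endpoints of $I_j$ this is the single point $0$. Two distinct particles of a population are on opposite sides of the race of some interval, say of generation $n$. By Lemmas~\ref{lem:geom} and \ref{lem:race},
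\begin{equation}\label{eq:sep}
\text{their points are at least $r_n$ apart, and their scores at most $6c_n$ apart.}
\end{equation}

Let $t_k=T(1-2^{-k})$. For $t\in[t_k,t_{k+1})$, let $\Gamma_t$ be the set of points owned after $k$ steps, and let $\F_t$ be generated by these steps and the null sets. Let $\Gamma_T=\{0\}$ and $\F_T=\bigvee_{t<T}\F_t$. The usual conditions hold, and $\Gamma$ is optional.

For the crossing of $I_j$, let $\epsilon$ extend the signs of its final particle, and let $s_k$ be the location of the ancestor of that particle after $k$ steps. Then $s_k$ is nondecreasing and $f_\epsilon(s_k)\in\Gamma_{t_k}$. This piece of path starts and ends at $0$, and it has $\Var_p^{1/p}\le5b^{-j/p}$ by Lemma~\ref{lem:geom}. These bounds are summable, so the pieces form an element of $\D_p(\Gamma(\omega))$. Changing it on a single interval $[t_k,t_{k+1})$ gives \eqref{eq:pathrep}.

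Now let $X$ be an adapted selection and $x_k=X_{t_k}$. For $x\in\Gamma_{t_k}$, let $a_k(x)$ be the score of its owner, which is unique by \eqref{eq:sep}. Put $M_0=0$, and
\[
M_{k+1}-M_k:=\begin{cases}a_{k+1}(x_k)-a_k(x_k)&\text{if step $k+1$ is a toss},\\0&\text{otherwise}.\end{cases}
\]
The first $k$ steps determine whether a toss comes next and which race it belongs to. Hence $M$ is a martingale with increments bounded by $2c_0$. We claim that
\begin{equation}\label{eq:step}
a_{k+1}(x_{k+1})-a_k(x_k)\le M_{k+1}-M_k+6\psi(|x_{k+1}-x_k|).
\end{equation}
A toss leaves the set unchanged, and we apply \eqref{eq:sep} after the step. After a split or a removal, $\Gamma_{t_{k+1}}\subset\Gamma_{t_k}$ and $a_{k+1}$ is a restriction of $a_k$, so we apply \eqref{eq:sep} before the step. After a move, the scores are unchanged, and the former owner of $x_k$ owns a point within $r_N/2$ of $x_k$. If $x_{k+1}$ has another owner, \eqref{eq:sep} gives $|x_{k+1}-x_k|\ge r_n/2$, while the scores differ by at most $6c_n=6\psi(r_n/2)$. This proves \eqref{eq:step}.

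Since $a_k(x_k)\to+\infty$, \eqref{eq:step} implies that $M_k\to+\infty$ on $\{\Var_\psi(X)<\infty\}$. A martingale with bounded increments does this with probability zero.
\end{proof}

%---------------------------------------------------------
\section{Oscillations of conditional probabilities}\label{sec:osc}
%---------------------------------------------------------
For a \cadlag\ function $z$ and $\eta>0$, put $\tau_0=0$ and
\[
\tau_{k+1}:=\inf\{t\in(\tau_k,T]\mid|z(t)-z(\tau_k)|>\eta\},\qquad\inf\emptyset=\infty.
\]
The finite $\tau_k$ with $k\ge1$ are the \emph{$\eta$-updates} of $z$. At each of them $|z(\tau_k)-z(\tau_{k-1})|\ge\eta$, and there are finitely many. The step function $[z]_\eta$, equal to $z(\tau_k)$ on $[\tau_k,\tau_{k+1})$, is uniformly within $\eta$ of $z$. If $z$ is an adapted process, the $\tau_k$ are stopping times and $[z]_\eta$ is adapted. Throughout, step functions are right-continuous and have finitely many jumps.

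For a $\{0,1\}$-valued step process $\beta$, let $J(\beta)$ be $\beta_0$ plus the number of jumps of $\beta$. The next lemma counts the updates of a conditional probability, each weighted by the probability of the conditioning event. The bound does not depend on $\delta$.

\begin{lemma}\label{lem:energy}
Let $\beta\le\alpha$ be raw $\{0,1\}$-valued step processes with optional projections $v\le a$. Let $\delta,\eta>0$ and $q=v/(a+\delta)$. Then
\[
E\sum_{\tau\text{ an $\eta$-update of }q}a_\tau\le\eta^{-2}\bigl(3EJ(\beta)+EJ(\alpha)\bigr).
\]
\end{lemma}
\begin{proof}
Let $g=v^2/(a+\delta)$, so that $0\le g\le v$ and $0\le q\le1$. For stopping times $\sigma\le\tau\le T$, expanding the square gives
\[
(a_\tau+\delta)(q_\tau-q_\sigma)^2=g_\tau-g_\sigma-2q_\sigma(v_\tau-v_\sigma)+q_\sigma^2(a_\tau-a_\sigma).
\]
Since $q_\sigma$ is $\F_\sigma$-measurable, we may replace $v,a$ by $\beta,\alpha$ in the expectations of the last two terms. Thus
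\[
E\,a_\tau(q_\tau-q_\sigma)^2\le E(g_\tau-g_\sigma)+2E|\beta_\tau-\beta_\sigma|+E|\alpha_\tau-\alpha_\sigma|.
\]
Sum this over the successive times $\tau_k\wedge T$, and use $Eg_\tau\le E\beta_\tau\le EJ(\beta)$.
\end{proof}

We will apply the lemma to the digits of an expansion of a raw process. Fix a finite subset $F$ of the closed ball of radius $3$ about $0$ in $\R^d$, such that every point of the ball is within $1/2$ of $F$. Order $F$, and let $m$ be its cardinality.

\begin{lemma}\label{lem:digits}
Let $Y$ be a raw \cadlag\ process and $K$ a positive integer random variable with $|Y|\le K$. There are raw $F$-valued step processes $B^1,B^2,\dots$ with
\[
Y=K\sum_{n\ge1}2^{-n}B^n,
\]
such that the number $N_n$ of jump times of $(B^1,\dots,B^n)$ satisfies
\[
N_n\le2^{(n+1)p+1}\Var_p(Y/K)\quad\text{for every }p\ge1.
\]
\end{lemma}
\begin{proof}
Let $y=Y/K$, $y^n=[y]_{2^{-n-1}}$ and $z^0=0$. Suppose that $|y-z^{n-1}|\le2^{1-n}$, which holds for $n=1$. Then $2^n(y^n-z^{n-1})$ has norm at most $5/2$. Let $B^n$ be the first point of $F$ within $1/2$ of it, and put $z^n=z^{n-1}+2^{-n}B^n$. Then $|y-z^n|\le2^{-n}$. The digits $B^1,\dots,B^n$ are functions of $y^1,\dots,y^n$, and $y^k$ has at most $2^{(k+1)p}\Var_p(y)$ jumps.
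\end{proof}

%---------------------------------------------------------
\section{Sufficiency of the integral test}\label{sec:suf}
%---------------------------------------------------------
Let $\U=[0,1)^{\{0,1,2,\dots\}}$ carry the product Lebesgue measure $du$. The following theorem replaces optional projection. Instead of averaging a raw selection, we sample its digits from their conditional distribution, and we change a sampled digit only occasionally.

\begin{theorem}\label{thm:mix}
Let $\Gamma$ be closed-valued and optional, $Y$ a raw \cadlag\ selection, and $K$ a positive integer random variable with $|Y|\le K$. There is a $\B(\U)\otimes\Op$-measurable family $(X^u)_{u\in\U}$ with the following properties.
\begin{enumerate}
\item[(i)] Every $X^u$ is an adapted \cadlag\ selection of $\Gamma$.
\item[(ii)] For every $\Op\otimes\B(\R^d)$-measurable $h$ with values in $[0,\infty]$, the process $\int_\U h(X^u)\,du$ is the optional projection of $h(Y)$.
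\item[(iii)] If $p\ge1$, $E\Var_p(Y/K)<\infty$ and $\psi$ is a $p$-gauge satisfying Assumption~\ref{ass}, then $X^u\in\A_\psi(\Gamma)$ for almost every $u$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: conditional distributions.}
Take the digits of Lemma~\ref{lem:digits} and put $B^0=K$. Let $\mathcal W_n=\N\times F^n$ for $n\ge0$, and let $\mathcal W_{-1}$ consist of the empty word. For $w\in\mathcal W_n$, let $\beta^w$ be the indicator of $\{(B^0,\dots,B^n)=w\}$ and $\pi^w$ its optional projection. For the empty word, $\beta^w=\pi^w=1$.

For $w\in\mathcal W_n$ with $n\ge0$, let $O_w$ be the open ball with center $w_0\sum_{k=1}^n2^{-k}w_k$ and radius $4w_02^{-n}$. Then $Y\in O_w$ wherever $\beta^w=1$. So $\beta^w$ vanishes outside the optional set $\Gamma^{-1}(O_w)$, and the same holds for $\pi^w$. By Doob's inequality and monotonicity in $j$, $\sup_tP(K>j\mid\F_t)\to0$ almost surely.

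After discarding a null set, on which we put $X^u=0$, the following hold everywhere:
\begin{itemize}
\item the $\pi^w$ are nonnegative and \cadlag, and $\pi^w=\sum_i\pi^{wi}$;
\item for the empty word, this series converges uniformly in $t$;
\item $\pi^w_t>0$ implies $\Gamma_t\cap O_w\ne\emptyset$.
\end{itemize}

\emph{Step 2: sampling.}
Let $n\ge0$, $w\in\mathcal W_{n-1}$ and $j\ge1$. Put $F_{n,j}=F$ for $n\ge1$ and $F_{0,j}=\{1,\dots,j\}$. Define the adapted processes
\begin{align*}
q^{wi,j}&:=\frac{\pi^{wi}}{\pi^w+2^{-3^n-j}},\\
l^{wi,j}&:=\max\Bigl\{\bigl([q^{wi,k}]_{2^{-k}}-2^{1-k}\bigr)^+\Bigm|1\le k\le j,\ i\in F_{n,k}\Bigr\},
\end{align*}
where $\max\emptyset=0$ and $l^{wi,0}=0$. The $l^{wi,j}$ are step processes. Wherever $\pi^w>0$, they increase to $\pi^{wi}/\pi^w$ as $j\to\infty$, and
\begin{gather}
l^{wi,j}>0\quad\Longrightarrow\quad\pi^{wi}>2^{-j}\pi^w,\label{eq:pos}\\
\sum_il^{wi,j}\ge\sum_{i\in F_{n,j}}\bigl(q^{wi,j}-3\cdot2^{-j}\bigr).\label{eq:cover}
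\end{gather}

Fix $(\omega,t)$ with $\pi^w_t>0$. Starting at $0$, lay consecutive half-open intervals of lengths $l_t^{wi,j}-l_t^{wi,j-1}$, ordered first by $j$ and then by $i\in F_{n,j}$. They partition $[0,1)$. If $u_n$ lies in the interval indexed by $(j,i)$, we say that $u_n$ \emph{chooses $i$ at stage $j$}.

Define $\hat B^0,\hat B^1,\dots$ recursively, letting $\hat B^n_t$ be the choice of $u_n$ for $w=(\hat B^0_t,\dots,\hat B^{n-1}_t)$. By \eqref{eq:pos}, the words that occur have $\pi^w_t>0$, so the recursion is well defined. The intervals with a given $i$ have total length $\pi^{wi}_t/\pi^w_t$. Hence, for every $(\omega,t)$ and $w\in\mathcal W_n$,
\begin{equation}\label{eq:law}
\int_\U1\{(\hat B^0_t,\dots,\hat B^n_t)=w\}\,du=\pi^w_t.
\end{equation}
Put
\[
X^u:=\hat B^0\sum_{n\ge1}2^{-n}\hat B^n.
\]
This family is $\B(\U)\otimes\Op$-measurable. Property (ii) follows from \eqref{eq:law} by the monotone class theorem, applied to products of optional sets and cylinders of $\N\times F^\N$.

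\emph{Step 3: the stages are bounded in time.}
Fix $u$ and $\omega$. For $n=0$, the right side of \eqref{eq:cover} tends to $1$ uniformly in $t$. So there is $j_0<\infty$ such that $\hat B^0_t$ is chosen by stage $j_0$ for all $t$. In particular, $\hat B^0\le j_0$.

Put $x_0=j_0$. For $n\ge1$, let $j_n$ be the least $j\ge1$ with
\begin{equation}\label{eq:jn}
\bigl(3m+2^{x_{n-1}-3^n}\bigr)2^{-j}<1-u_n,
\end{equation}
and put $x_n=x_{n-1}+j_n$. We claim that, for all $t$, $\hat B^n_t$ is chosen by stage $j_n$ and the sampled word in $\mathcal W_n$ has $\pi_t$-mass at least $2^{-x_n}$. This holds for $n=0$ by \eqref{eq:pos}. If it holds for $n-1$, then by \eqref{eq:cover} the left side of \eqref{eq:jn} bounds the length left uncovered after stage $j$. So the choice is made by stage $j_n$, and \eqref{eq:pos} gives the bound on the mass.

It follows that, on each interval where the earlier digits are constant, $\hat B^n$ is a function of the finitely many step functions $[q^{wi,j}]_{2^{-j}}$ with $j\le j_n$ and $i\in F_{n,j}$. By induction, every $\hat B^n$ is a step function. Thus $X^u$ is \cadlag, being a uniform limit of step functions. Each sampled word $w$ satisfies $X^u_t\in O_w$ and $\Gamma_t\cap O_w\ne\emptyset$, and the radii of these balls tend to zero. Since $\Gamma_t$ is closed, this proves (i).

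We also need a bound on $j_n$ that depends only on $u_n$. For almost every $u$, we have $1-u_n\ge n^{-2}$ for large $n$. For such $n$, \eqref{eq:jn} gives $x_n\le2x_{n-1}+2\log_2n+C$, with $C$ depending only on $m$. Hence $x_n=O(2^n)$, and eventually $x_{n-1}\le3^n$. With $L=2(3m+1)$, we conclude that, for almost every $u$ and every $\omega$,
\begin{equation}\label{eq:stage}
2^{j_n}\le\frac{L}{1-u_n}\quad\text{for all sufficiently large }n.
\end{equation}

\emph{Step 4: the variation.}
Let $S_n$ be the number of times at which $\hat B^n$ jumps and no earlier digit does. Each $S_n$ is finite. If $\hat B^n$ is the first digit that jumps in $(s,t]$, then $(s,t]$ contains a time counted by $S_n$, and $|X^u_t-X^u_s|\le12j_02^{-n}$. Therefore
\[
\Var_\psi(X^u)\le\sum_{n\ge0}\psi(12j_02^{-n})S_n.
\]
Since $j_0$ takes countably many values, it suffices to fix an integer $M$, put $\gamma_n=\psi(M2^{-n})$, and show that $\sum_n\gamma_nS_n<\infty$ for almost every $(u,\omega)$.

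For $n,j\ge1$, let
\[
R_{n,j}:=\sum_{w\in\mathcal W_{n-1}}\ \sum_{i\in F}\ \sum_{\tau}1\{(\hat B^0_\tau,\dots,\hat B^{n-1}_\tau)=w\},
\]
where $\tau$ runs over the $2^{-j}$-updates of $q^{wi,j}$. Step~3 gives $S_n\le\sum_{j\le j_n}R_{n,j}$. The update times do not depend on $u$, and $R_{n,j}$ does not depend on $u_n$. Also, $\sum_{w\in\mathcal W_n}J(\beta^w)=1+2N_n$. By \eqref{eq:law} and Lemmas~\ref{lem:energy} and \ref{lem:digits},
\[
E\int_\U R_{n,j}\,du=E\sum_{w,i,\tau}\pi^w_\tau\le4^j(3+m)E(1+2N_n)\le C\,4^j2^{np},
\]
with $C$ independent of $n$ and $j$.

Put $\eta_n=\sqrt{\gamma_n2^{np}}=M^{p/2}\sqrt{\theta(M2^{-n})}$. This sequence is summable by Remark~\ref{rem:sum}. Define
\[
S_n':=1\{1-u_n\ge\eta_n\}\sum_{j:\ 2^j\le L/(1-u_n)}R_{n,j}.
\]
By \eqref{eq:stage} and the Borel--Cantelli lemma, for almost every $(u,\omega)$ we have $S_n\le S_n'$ for all large $n$. Integrating over $u_n$ last gives
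\[
\gamma_nE\int_\U S_n'\,du\le\tfrac43CL^2\gamma_n2^{np}\int_{\eta_n}^\infty\frac{dv}{v^2}=\tfrac43CL^2\eta_n.
\]
The right side is summable, which proves (iii).
\end{proof}

The next proposition completes the proof of Theorem~\ref{thm:main}. Its exhaustion argument is of the kind used for essential suprema of processes in \cite{del78}.

\begin{proposition}\label{prop:rep}
Let $p\ge1$, let Assumption~\ref{ass} hold, and let $\Gamma$ be closed-valued and optional with $\D_p(\Gamma(\omega))\ne\emptyset$ almost surely. Then $\A_\psi(\Gamma)\ne\emptyset$. If \eqref{eq:pathrep} holds, then \eqref{eq:rep} holds for a sequence in $\A_\psi(\Gamma)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:meas} and measurable selection, there is a raw \cadlag\ selection $Y$ with $\Var_p(Y)<\infty$. Theorem~\ref{thm:mix}, with $K\ge\sup_t|Y_t|+\Var_p(Y)^{1/p}$, gives the first claim.

Assume \eqref{eq:pathrep}, and fix an open ball $O$ with rational center and radius. For a countable $\X\subset\A_\psi(\Gamma)$, consider the optional set
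\[
H(\X):=\bigcup_{X\in\X}\{X\in O\}.
\]
It suffices to find $\X$ with $H(\X)=\Gamma^{-1}(O)$ up to evanescence, since we can then take the union of these families over all $O$.

For rational $r\in(0,T)$, let $D_r(\X):=T\wedge\inf\{t\ge r\mid t\notin H(\X)\}$. By taking a union of maximizing sequences, we find one countable $\X$ that maximizes all the expectations $ED_r(\X)$. For any $X\in\A_\psi(\Gamma)$ we then have, almost surely, $D_r(\X\cup\{X\})=D_r(\X)$ for all $r$. If $X_t\in O$ and $t<T$, then $X$ stays in $O$ on some $[t,t+\delta)$, and so $(t,t+\delta)\subset H(\X)$. Thus, up to evanescence, $\{X\in O\}\setminus H(\X)$ is covered by the graphs of $T$ and of the random times
\[
L_r:=\sup\{t<r\mid t\notin H(\X)\},\qquad\sup\emptyset=0.
\]
These countably many times do not depend on $X$. Keeping them fixed, enlarge $\X$ to a countable $\X'$ that maximizes, for each of them, the probability that it lies in $H(\X')$. Then $\{X\in O\}\setminus H(\X')$ is evanescent for every $X\in\A_\psi(\Gamma)$.

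Suppose that $\Gamma^{-1}(O)\setminus H(\X')$ is not evanescent. By the optional section theorem, it contains the graph of a stopping time $\tau$ with $P(\tau<\infty)>0$. By \eqref{eq:pathrep} and measurable selection, the process $Y$ above can be chosen with $Y_\tau\in O$ on $\{\tau<\infty\}$. Theorem~\ref{thm:mix}(ii) gives
\[
\int_\U P(\tau<\infty,\ X^u_\tau\in O)\,du=P(\tau<\infty)>0.
\]
Since $X^u\in\A_\psi(\Gamma)$ for almost every $u$, this contradicts the preceding paragraph.
\end{proof}

%---------------------------------------------------------
\section{Examples}\label{sec:ex}
%---------------------------------------------------------
The first example is an implicit function theorem that needs no smoothness, uniqueness or nondegeneracy.

\begin{proposition}
Let $g:\Omega\times[0,T]\times\R^d\to\R^k$ be optional in $(\omega,t)$ and continuous in $x$. Let $p\ge1$ and let Assumption~\ref{ass} hold. Suppose that, for almost every $\omega$, the equation
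\[
g(\omega,t,y(t))=0\quad\forall t
\]
has a \cadlag\ solution of finite $p$-variation. Then it has an adapted \cadlag\ solution of finite $\psi$-variation.
\end{proposition}
\begin{proof}
The zero set $\Gamma$ of $g$ is closed-valued. It meets a compact set $C$ exactly where the optional process $\inf_C|g|$ vanishes. Open sets are $\sigma$-compact, so $\Gamma$ is optional, and Theorem~\ref{thm:main} applies.
\end{proof}

For instance, suppose that we observe $Z=\varphi(Y)$, where $\varphi$ is continuous and $Y$ is a hidden \cadlag\ process of finite $p$-variation. Then $Z=\varphi(X)$ for a \cadlag\ process $X$ of finite $\psi$-variation that is adapted to the usual augmentation of the filtration of $Z$.

The second example concerns $p=1$. A state constraint can be feasible for a singular control in every scenario and infeasible for every adapted singular control. By Theorem~\ref{thm:main}, it is still feasible with finite $\psi$-variation for $\psi(r)=r/\log^\gamma(1/r)$ near zero, whenever $\gamma>2$.

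\begin{proposition}
There is an optional mapping into the finite subsets of $\R^2$ whose paths have \cadlag\ selections of finite variation, while every adapted selection has infinite variation almost surely.
\end{proposition}
\begin{proof}
Repeat Section~\ref{sec:nec} with $\psi(r)=r$, $b=19$, $\lambda_n=(n+2)^{-2}$, $r_n=\lambda_n\ell_n$ and
\[
f_\epsilon(s):=\Bigl(s,\ \sum_{n=j}^{N-1}\ \sum_{I\text{ of generation }n}\lambda_n\epsilon(I)1_I(s)h_n(s)\Bigr).
\]
This map is $2$-Lipschitz, since $\sum_n\lambda_n<1$. In the proof of Lemma~\ref{lem:geom}(ii), the generations $k\ge m$ now contribute at least $\frac32r_n$ to the second coordinate, and the earlier ones at most $|s-s'|$. The two coordinate distances thus sum to at least $\frac32r_n$, so (ii) remains true.

The weights $c_n=r_n/2$ satisfy $c_{n+1}\le c_n/b$ and $\sum_n\sqrt{b^nc_n}=\infty$. The proof of Proposition~\ref{prop:nec} now applies with $\Gamma_T=\{(\sum_{j\ge1}b^{-j},0)\}$. Its raw selection is a $2$-Lipschitz function of a nondecreasing location, so it has finite variation.
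\end{proof}

The last example shows that no gauge works in infinite dimensions.

\begin{proposition}
For every $p$-gauge $\psi$, there is a compact-valued optional mapping into a separable Hilbert space whose paths have constant selections, while every adapted selection has infinite $\psi$-variation almost surely.
\end{proposition}
\begin{proof}
Let $(e_{n,i})$ be orthonormal, and start with the sets $A_n=\{1,\dots,M_n\}$. At deterministic times increasing to $T$, delete uniformly chosen elements of $A_1$, one at a time, until one remains. Then do the same for $A_2$, and so on. Use the filtration generated by the deletions, and put
\[
\Gamma_t=\Bigl\{\sum_n2^{-n}e_{n,i_n}\Bigm|i_n\in A_n(t)\Bigr\}.
\]
The point that survives all deletions is a constant selection.

When an element is deleted from $A_n$ and $|A_n|=i$, it is the index used by a given adapted selection with conditional probability $1/i$. This forces an increment of at least $2^{-n}$. Since $\sum_i1/i=\infty$, we can choose $M_n$ so that at least $1/\psi(2^{-n})$ such increments occur with probability at least $1-2^{-n}$. The Borel--Cantelli lemma finishes the proof.
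\end{proof}

%---------------------------------------------------------
\section{An application to integral functionals}\label{sec:app}
%---------------------------------------------------------
The interchange rules of \cite{pt18} pass from paths to adapted processes through Jensen's inequality, so they require convex integrands. Theorem~\ref{thm:mix} removes this requirement and also preserves the variation index.

Let $\mu$ be a nonnegative random measure on $[0,T]$ such that $\mu([0,t])$ is finite and adapted. Let $h:\Omega\times[0,T]\times\R^d\to[0,\infty]$ be $\Op\otimes\B(\R^d)$-measurable, and put
\[
I_h(\omega,y):=\int_{[0,T]}h(\omega,t,y(t))\,\mu(\omega,dt).
\]
For $p\ge1$, let $\D_{p+}(\Gamma(\omega)):=\bigcap_{q>p}\D_q(\Gamma(\omega))$. Let $\A_{p+}(\Gamma)$ consist of the adapted processes whose paths belong to this set almost surely.

\begin{theorem}\label{thm:interchange}
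Let $\Gamma$ be closed-valued and optional, with $\D_{p+}(\Gamma(\omega))\neq\emptyset$ almost surely. Then
\[
\inf_{X\in\A_{p+}(\Gamma)}EI_h(X)=E\Bigl[\inf_{y\in\D_{p+}(\Gamma)}I_h(y)\Bigr].
\]
If the infimum on the right is attained almost surely, the one on the left is attained.
\end{theorem}
\begin{proof}
The function $I_h$ is $\F\otimes\B(\D)$-measurable. By Lemma~\ref{lem:meas} and the projection theorem, the pathwise infimum $v$ is a random variable. The inequality $\ge$ is clear.

Given $\eta>0$, measurable selection yields a raw process $Y$ with paths in $\D_{p+}(\Gamma)$ and $I_h(Y)\le v+\eta$. If the pathwise infimum is attained, we may take $\eta=0$.

Let $p_i=p+1/i$, and choose constants $C_i>0$ with $P(\Var_{p_i}(Y)>C_i)\le2^{-i}$. By the Borel--Cantelli lemma, there is a positive integer random variable $K$ that dominates $|Y|$ and all the ratios $\Var_{p_i}(Y)/C_i$. Then $\Var_{p_i}(Y/K)\le C_i$ for all $i$. For $q>p_i$, the function $r^q$ is a $p_i$-gauge satisfying Assumption~\ref{ass}. So Theorem~\ref{thm:mix}(iii) gives $X^u\in\A_{p+}(\Gamma)$ for almost every $u$.

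Since $\mu$ is optional, Theorem~\ref{thm:mix}(ii) and Fubini's theorem give
\[
\int_\U EI_h(X^u)\,du=EI_h(Y)\le Ev+\eta.
\]
Hence $EI_h(X^u)\le Ev+\eta$ for a set of $u$ of positive measure.
\end{proof}

For $p>1$, Proposition~\ref{prop:nec} shows that Theorem~\ref{thm:interchange} fails for the class of finite $p$-variation, even when $d=1$ and $h=0$.

%---------------------------------------------------------
\section{Appendix}
%---------------------------------------------------------
We use the projection and measurable selection theorems in the following form; see \cite[Theorems III.22 and III.23]{cv77}. If $\F$ is complete, $Z$ is Polish and $G\in\F\otimes\B(Z)$, then the projection of $G$ on $\Omega$ belongs to $\F$, and $G$ contains the graph of a measurable function defined on that projection.

The space $\D$ is Polish, and $(t,y)\mapsto y(t)$ is Borel. The functionals $\Var_p$ are Borel, because partitions can be restricted to the rationals and $T$. The following lemma is proved in \cite[Theorem 7]{pt18} for convex values. We follow that proof, with balls in place of half-spaces.

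\begin{lemma}\label{lem:meas}
If $\Gamma$ is closed-valued and optional, then
\[
\{(\omega,y)\mid y(t)\in\Gamma_t(\omega)\ \forall t\}\in\F\otimes\B(\D).
\]
\end{lemma}
\begin{proof}
A path $y$ is a selection of $\Gamma(\omega)$ if and only if, for every rational open ball $O$, it avoids $O$ on the section $H(\omega)$ of $H:=(\Omega\times[0,T])\setminus\Gamma^{-1}(O)$.

Fix $O$. For rational $r<r'$, choose measurably a point of $H(\omega)\cap(r,r')$ wherever this set is nonempty. For rational $r>0$, take also the time $\sup(H(\omega)\cap[0,r))$ wherever it belongs to $H(\omega)$. This gives countably many random times, each defined on an event and with graph in $H$.

Every $t\in H(\omega)$ is one of these times or a limit of them from the right. Since $y$ is right-continuous and $O$ is open, $y$ avoids $O$ on $H(\omega)$ if and only if it does so at these times. This is a measurable condition on $(\omega,y)$.
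\end{proof}

\end{document}
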